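# Edge Conductance Estimation in Nearly Linearly Many Random Walk Steps

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a random walk algorithm that estimates the effective conductances of all $m$ edges of any connected unweighted graph to relative error $\epsilon\le 1/2$, with probability $1-\delta$, in $O(m\epsilon^{-2}\log(m/\delta)\log m)$ steps. The bound involves neither the mixing time nor the degrees. Each step costs $O(1)$ amortized computation, and all communication is between neighbors. The algorithm stops and relaunches its walks on a range of time scales, and each edge selects its own scale. For estimators that see edge weights only through the degrees and the moves of the walk, we exhibit bounded degree weighted graphs on which our step count is optimal within a factor $O(\log m)$, and on which a single uninterrupted walk needs $\Omega(m^2)$ steps.**

## I. Introduction

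View each edge of a graph as a resistor. The effective conductance $G_{ij}$ is the current that flows from node $i$ to node $j$ when their potentials differ by one unit. Its reciprocal is the effective resistance $R_{ij}$.

These quantities are used to measure similarity between nodes [3] and robustness of networks [4]. They also supply the sampling probabilities for spectral sparsification [2], where an estimate is needed for every edge.

Spielman and Srivastava [2] estimate all $m$ edge resistances to relative error $\epsilon$ in time $\widetilde O(m/\epsilon^2)$ by solving linear systems in the Laplacian. Bora, Borkar, Garg and Sundaresan [1] proposed a decentralized alternative, **VisitBeforeReturn**, in which nodes keep counters as one random walk passes by. For an edge $(i,j)$ of an unweighted graph, with endpoint degrees $d_{ij}\le D_{ij}$, they showed that

$$\widetilde O\left(D_{ij}\cdot\max\{m,D_{ij}t_{mix}\}\cdot\frac1{\epsilon^2}\log\frac1\delta\right)\tag{1}$$

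steps give additive error $\epsilon$ with probability $1-\delta$, provided that $\epsilon<d_{ij}^2/(4m)$. At bounded degree this proviso makes the bound at least cubic in $m$. They asked whether it can be removed, since their method would then compete with [2] on rapidly mixing graphs of small degree.

Our aim is to show that random walks compete with [2] on *every* connected unweighted graph. We obtain relative error $\epsilon$ on all edges in $\widetilde O(m/\epsilon^2)$ steps and operations. For additive error, we replace (1) by $\widetilde O(mG_{ij}\epsilon^{-2}\log(1/\delta))$ for all $\epsilon\le1$, where $G_{ij}\le d_{ij}$.

The idea is as follows. A long walk spreads its visits unevenly, and may never reach some edges. Many short walks spread their visits evenly, but are often interrupted in the middle of a measurement. No single length suits all edges. We show that each edge has a range of lengths for which both effects are small, and that a short geometric sequence of lengths meets every such range. An edge can recognize a safe length by counting its interrupted measurements.

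Some change to the algorithm of [1] is unavoidable. We show that (1) is false for that algorithm once the proviso is dropped.

### A. Basic definitions and notations

Throughout, $G=(V,E)$ is finite, undirected and connected, with $n\ge2$ nodes, $m$ edges and positive edge weights $w_{ij}$. It is *unweighted* if it is simple and all weights are $1$. Write $d_i=\sum_jw_{ij}$ and $W=\sum_id_i$. The random walk has transition matrix $P(i,j)=w_{ij}/d_i$ and stationary distribution $\pi_i=d_i/W$. We do not require aperiodicity. As in [1], $t_{mix}$ is the time needed to come within total variation distance $1/4$ of $\pi$ from the worst start. The notation $\widetilde O$ hides polylogarithmic factors.

Let $\tau_j$ be the hitting time of $j$. Let $p_{ij}$ be the probability that the walk from $i$ reaches $j$ before it comes back to $i$. We use two classical identities [5, Chs. 9 and 10]: for $i\ne j$,

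$$p_{ij}=G_{ij}/d_i,\qquad \mathbb E_i\tau_j+\mathbb E_j\tau_i=WR_{ij}.\tag{2}$$

In an unweighted graph, $W=2m$, and every edge has $1\le G_{ij}\le\min\{d_i,d_j\}$.

A *run* with stopping probability $\gamma$ is a random walk that, after each visit to a node (including the first), stops with probability $\gamma$ and otherwise moves. Each visit counts as one *step*. Geometric random variables take values in $\{1,2,\dots\}$.

We charge unit cost for a move, a coin toss, an arithmetic operation or a table lookup. A Poisson variable of mean $\lambda$ costs $O(1+\lambda)$.

### B. Related work

The fastest published methods for general graphs are algebraic. For a set $S$ of pairs, Durfee et al. [6] take time $\widetilde O(m+(n+|S|)/\epsilon^2)$. Chu et al. [7] take time $m^{1+o(1)}+(n+|S|)n^{o(1)}/\epsilon^{3/2}$. On expanders, [8] treats all edges in time $\widetilde O(m/\epsilon)$. Laplacian solvers also have distributed implementations [9].

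Estimators based on walks on $G$ fall into three groups.

- The first group truncates the walks using the inverse spectral gap $\kappa$. For all edges, Li and Sachdeva [10] obtain $\widetilde O(m+\kappa^3n/\epsilon^2)$, and Yang et al. [11] obtain $\widetilde O(\min\{m+\kappa^3n/\epsilon^{3/2},\ \kappa^3\sqrt{nm}/\epsilon\})$. Cui, Wei and Yang [12] give nearly optimal query bounds for a single pair in terms of $\kappa$.
- The second group uses (2) directly. Besides [1], this includes an estimator of Peng et al. [13], which spends on the order of $m\rho/\epsilon^2$ steps on each pair of resistance at most $\rho$.
- The third group samples spanning trees by Wilson's algorithm [14], paying a mean commute time for each tree.

For all edges of a cycle, every one of these guarantees is at least quadratic in $m$. Spanning trees can be sampled in nearly linear time by a different Markov chain [15], but that chain needs a global dynamic tree structure. To our knowledge, no nearly linear bound valid on all unweighted graphs was known for an estimator that uses only walks on $G$ and local counters.

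Several of our ingredients are borrowed. Estimating $p_{ij}$ for all edges from shared walks is the idea of [1]. Geometrically stopped walks underlie PageRank, which Chung and Zhao [16] used to approximate resistances. Many short walks from stationary starts appear in [17], and restarts on a geometric range of scales appear in [18]. Our first lower bound reduces to recovering bits from noisy queries, as in [19]. What is new is the proof that every pair has a usable scale within a budget that depends only on its commute time, together with a local test that selects the scale.

## II. The conductance estimation algorithm and its performance

The algorithm takes a nonempty set $S$ of ordered pairs of distinct nodes, numbers $\epsilon,\delta\in(0,1/2]$, and a resistance threshold $\rho\ge2/W$. For all edges of an unweighted graph, orient each edge arbitrarily and take $\rho=1$. Set

$$L=1+\left\lceil\frac{\ln(12W\rho)}{\ln(1/\epsilon)}\right\rceil,\quad \Lambda=\ln\frac{5L|S|}{\delta},\quad C=\left\lceil\frac{48\Lambda}{\epsilon^2}\right\rceil,\quad K=4C\rho.\tag{3}$$

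**Algorithm: VisitBeforeStop**

---

For each level $\ell=1,\dots,L$, put $\gamma=\epsilon^\ell$ and do the following.

1) Set $N_v=0$ for all nodes $v$. Make every pair $(i,j)\in S$ *idle*, with $A_{ij}=Z_{ij}=0$.
2) Independently for each node $x$, draw a Poisson number with mean $K\gamma d_x$, and launch that many runs from $x$ with stopping probability $\gamma$. Execute the runs one at a time.
3) Whenever a run visits a node $v$:
   - a) Increase $N_v$ by one.
   - b) Make every idle pair $(v,j)$ *open*.
   - c) Close every open pair $(i,v)$.
4) Whenever a run stops, increase $Z_{ij}$ by one for each open pair $(i,j)$, and close that pair.

To *close* $(i,j)$, increase $A_{ij}$ by one. If $A_{ij}<C$, the pair becomes idle. If $A_{ij}=C$, it retires for the rest of the level. In the latter case, if $Z_{ij}\le\epsilon C/6$ and the pair has no estimate yet, output

$$\widehat G_{ij}=d_iC/N_i .$$

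---

The variables have the following meaning.

1) The period from the opening of a pair to its closing is a *trial*. It starts at $i$, and ends when the run reaches $j$ or stops. In the second case we say that the trial is *cut*.
2) $A_{ij}$ counts trials, and $Z_{ij}$ counts cut trials.
3) Until the pair retires, every visit to $i$ belongs to exactly one of its trials. So $N_i/C$ is the average number of visits to $i$ per trial. Without cuts, its mean would be $1/p_{ij}=d_i/G_{ij}$.
4) The test on $Z_{ij}$ rejects levels at which cuts distort this average.
5) Retirement limits the work for a pair to $O(C)$ per level, however often its endpoints are visited.

*Theorem 1 (Performance of **VisitBeforeStop**):* For any connected weighted graph and any input as above, let

$$T=16\,CLW\rho=O\left(\frac{W\rho}{\epsilon^2}\,L\log\frac{L|S|}{\delta}\right).$$

With probability at least $1-\delta$, all of the following hold.

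(a) Every estimate that is output satisfies $|\widehat G_{ij}-G_{ij}|\le\epsilon G_{ij}$ and $|1/\widehat G_{ij}-R_{ij}|\le\epsilon R_{ij}$.

(b) Every pair in $S$ with $R_{ij}\le\rho$ receives an estimate.

(c) The algorithm takes at most $T$ steps and $O(T+CL|S|+nL)$ operations, and stores $O(n+|S|)$ words. The terms involving $n$ can be dropped if $W$ is known and samples from $\pi$ have unit cost. □

*Corollary 2 (All edges):* Let $G$ be connected and unweighted, and let $\epsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, the algorithm estimates all edge conductances and edge resistances to relative error $\epsilon$ within

$$T=O\left(\frac m{\epsilon^2}\log\frac m\delta\cdot\left(1+\frac{\log m}{\log(1/\epsilon)}\right)\right)$$

steps, $O(T)$ operations and $O(m\log T)$ bits of space. It can be carried out by one token that moves only along edges, using $O(T)$ moves and messages between neighbors, and $O(d_i)$ words at node $i$. □

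*Corollary 3 (Additive error):* Let $G$ be connected and unweighted, let $\emptyset\ne S\subseteq E$, and put $G^*=\max_{(i,j)\in S}G_{ij}$. Let $0<\epsilon\le1$ and $0<\delta\le1/2$. With probability at least $1-\delta$, a sequence of calls to the algorithm achieves $|\widehat G_{ij}-G_{ij}|\le\epsilon$ on all of $S$ within

$$O\left(\frac{mG^*}{\epsilon^2}\log(2m)\log\frac m\delta\right)$$

steps. The value $G^*$ need not be known. □

The proofs are in the Appendix. We turn to the strengths and the limitations of these results.

Corollary 3 with a single edge is the counterpart of (1). The proviso on $\epsilon$ and the mixing time are gone, and the larger degree is replaced by $G_{ij}$, which is at most the smaller degree. In Corollary 2, the amortized work per step is constant, whereas in [1] it is proportional to the degree of the current node.

Part (a) of Theorem 1 does not assume $R_{ij}\le\rho$. If the threshold is too low for some pair, that pair may go unanswered, but it is not given a wrong answer.

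The running time can be sublinear in $m$ without any expansion. Suppose that $G$ is unweighted and $d$-regular, and that uniform nodes can be sampled. The edge resistances sum to $n-1$, so at least nine tenths of the edges have $R_{ij}\le20/d$. Any $n$ pairs with $R_{ij}\le 20/d$ are estimated in total time $\widetilde O(n/\epsilon^2)$. The algebraic methods above read all $nd/2$ edges, and treating the pairs separately as in [13] takes on the order of $n^2/\epsilon^2$ steps.

There are three limitations. First, for all edges and small $\epsilon$, the centralized algorithm of [7] is faster, because of its exponent $3/2$. Second, on weighted graphs our cost depends on $W\rho$, which can be large when the weights vary widely. Third, the runs are executed in sequence, so we bound total work and communication and make no claim of a small number of parallel rounds.

## III. Lower bounds

### A. Estimators that sample the walk

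A *sampling estimator* is given $V$, $E$ and the weighted degrees $d_i$, but not the individual weights. In each step it names a node, adaptively if it wishes, and sees an independent move of the walk from that node. Its computation is unrestricted. Our algorithm, halted after $T$ steps, is such an estimator, and so is the weighted version of the algorithm in [1].

*Theorem 4:* Let $M\ge256$ be an integer and let $\epsilon,\delta\in(0,1/4]$. There is a family of connected graphs with the same $m=5M$ edges, the same degrees $d_i\le4$, and weights in $[1/2,3/2]$, for which the following holds. Suppose that a sampling estimator takes at most $T$ steps and, on each graph of the family, estimates all edge conductances to relative error $\epsilon$ with probability at least $1-\delta$. Then

(a) $T\ge \dfrac{M}{528\,\epsilon^2}\ln\dfrac M\delta$;

(b) if its steps form a single walk, then $T>(M-1)^2/16$. □

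On this family $W=2m$, and every edge has resistance at most $2$. Theorem 1 with $\rho=2$ therefore matches (a) within the factor $L=O(1+\log m/\log(1/\epsilon))$. This factor is bounded when $\epsilon\le m^{-c}$ for a fixed $c>0$. Part (b) shows that relaunching is essential. Theorem 4 says nothing about algorithms that read the weights.

### B. The restriction on $\epsilon$ in VisitBeforeReturn

*Proposition 5:* There are arbitrarily large connected, aperiodic, unweighted graphs with $t_{mix}=O(m)$ that contain an edge with $D_{ij}=2$ on which **VisitBeforeReturn** needs $\Omega(m^{3/2})$ steps for $\epsilon=\delta=1/4$. □

For these graphs, (1) equals $\widetilde O(m)$. The question of [1] thus has a negative answer for the original algorithm on general graphs, and a positive answer, by Corollary 3, once walks may be stopped and relaunched.

## IV. Conclusion

Random walks and local counters estimate all edge conductances of a connected unweighted graph in $\widetilde O(m/\epsilon^2)$ steps and operations, whatever its mixing time. The step bound in Theorem 1 is governed by commute times alone. Its proof uses only stationarity and (2). It therefore extends to any finite irreducible Markov chain with known $\pi$, on taking $d_i=\pi_i$ and letting $R_{ij}$ be the commute time, for which (2) remains valid [20, Ch. 2]. We leave open whether a local algorithm can avoid the factor $L$.

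## Appendix

### A. Proof of performance of the conductance estimation algorithm

We first describe a single trial. We then show that the test on $Z_{ij}$ protects the estimate at every level, and that some level both passes the test and supplies $C$ trials. We start with a standard bound for geometric variables; compare [21].

*Lemma 6:* If $Y$ is geometric with parameter $q$, then $\mathbb Ee^{sqY}\le1/(1-s)$ for all $s<1$. □

*Proof:* Since $e^{-sq}\ge1-sq>1-q$, the defining series converges, and

$$\mathbb Ee^{sqY}=\frac q{e^{-sq}-1+q}\le\frac q{q-sq}.\qquad\blacksquare$$

Fix a pair $(i,j)$, write $p=p_{ij}$, and define

$$\phi(\gamma)=1-\mathbb E_i(1-\gamma)^{\tau_j},\qquad 0\le\gamma\le1,$$

where the expectation refers to the walk without stopping.

*Lemma 7:* For $0<\gamma<1$, a trial is cut with probability $\phi(\gamma)$. Its number of visits to $i$, including the initial one, is geometric with a parameter $q$ that satisfies

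$$p\le q\le\frac p{1-\phi(\gamma)}.\tag{4}$$

Moreover, $\phi(1)=1$, $\phi(\gamma)\le\gamma WR_{ij}$, and $\phi(\lambda\gamma)\ge\lambda\phi(\gamma)$ for all $\lambda,\gamma\in[0,1]$. □

*Proof:* Realize a run as an infinite walk together with independent stopping coins. The run lasts until time $t$ with probability $(1-\gamma)^t$, which gives the first claim.

After each visit to $i$, exactly one of three things happens first. The run reaches $j$, with probability $a$, say; it stops, with probability $b$; or it returns to $i$. Hence the number of visits is geometric with parameter $q=a+b$, and $1-\phi(\gamma)=a/q$.

If the run reaches $j$ before returning, so does the infinite walk. If the infinite walk does so, the run either does so too or stops on the way. Thus $a\le p\le a+b$, which yields (4).

For each integer $t\ge1$, the function $\gamma\mapsto1-(1-\gamma)^t$ is concave on $[0,1]$, equals $0$ at $0$ and $1$ at $1$, and is at most $\gamma t$. Take expectations with $t=\tau_j$ and use $\mathbb E_i\tau_j\le WR_{ij}$. ∎

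Now fix a level. For the analysis, append infinitely many extra runs from $i$ after the real runs, and let the pair never retire. Let $Y_k$ be the number of visits to $i$ in the $k$th trial, and let $I_k$ indicate that this trial is cut. Each trial starts at a stopping time at which the run is at $i$, and depends only on later coins and moves. By the strong Markov property, the vectors $(Y_k,I_k)$ are independent and identically distributed. If the real runs supply $C$ trials, then at retirement

$$N_i=\sum_{k\le C}Y_k,\qquad Z_{ij}=\sum_{k\le C}I_k .$$

*Lemma 8:* With probability at least $1-3e^{-\Lambda}$, both of the following hold at the given level.

(i) If $\phi(\gamma)\le\epsilon/12$, then $\sum_{k\le C}I_k\le\epsilon C/6$.

(ii) If $\sum_{k\le C}I_k\le\epsilon C/6$, then $\widehat G=d_iC/\sum_{k\le C}Y_k$ satisfies both inequalities in Theorem 1(a). □

*Proof:* The sum $\sum_{k\le C}I_k$ is binomial with mean $C\phi(\gamma)$, so Chernoff's bounds apply. If $\phi(\gamma)\le\epsilon/12$, the sum exceeds $\epsilon C/6$ with probability at most $e^{-\epsilon C/36}$. If $\phi(\gamma)>\epsilon/3$, it is at most $\epsilon C/6$ with probability at most $e^{-\epsilon C/24}$. Both bounds are at most $e^{-\Lambda}$, and at most one case applies. Outside this event, (i) holds, and passing the test implies $\phi(\gamma)\le\epsilon/3$.

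Next put $\bar Y=(q/C)\sum_{k\le C}Y_k$. Apply Markov's inequality to $e^{sC\bar Y}$, using Lemma 6 with $s=x/(1+x)$ and $x=\pm\epsilon/4$. Each of the events $\bar Y\ge1+\epsilon/4$ and $\bar Y\le1-\epsilon/4$ has probability at most

$$e^{-C(x-\ln(1+x))}\le e^{-Cx^2/3}=e^{-C\epsilon^2/48}\le e^{-\Lambda}.$$

By (2), $G_{ij}/\widehat G=(p/q)\bar Y$. Outside the three exceptional events, if the test is passed, (4) gives

$$1-\frac{7\epsilon}{12}\le\Big(1-\frac\epsilon3\Big)\Big(1-\frac\epsilon4\Big)\le\frac{G_{ij}}{\widehat G}\le1+\frac\epsilon4 .$$

For $\epsilon\le1/2$, this ratio and its reciprocal both lie in $[1-\epsilon,1+\epsilon]$. ∎

The next lemma is the reason that no mixing time appears. It shows that cuts, which bias the estimate, also force the trials to be spread over many independent runs.

*Lemma 9:* If $R_{ij}\le\rho$, the real runs of a level supply fewer than $C$ trials with probability at most $e^{-C\phi(\gamma)}$. □

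*Proof:* By Poisson thinning, the number of real runs that visit $i$ is Poisson, with mean $\mu$, say. From its first visit to $i$ onward, each of them is an independent run started at $i$. The pair is idle at that first visit, since no trial stays open between runs.

Consider a run started at $i$, and let $U$ be its number of trials. A trial is followed by another one exactly when the run reaches $j$ and then returns to $i$. Call the probability of this $1-\theta$. Then $U$ is geometric with parameter $\theta$, and $\theta\ge\phi(\gamma)>0$.

Let $g$ be the expected number of visits to $i$ in this run. Whether a $k$th trial occurs is decided before that trial uses any randomness. Hence, by Lemma 7,

$$g=\sum_{k\ge1}\frac{\mathbb P(U\ge k)}q=\frac1{\theta q}\le\frac1{\theta p}.$$

We count the expected number of visits to $i$ by all real runs in two ways. Since $\sum_xd_xP^t(x,i)=d_i$ for every $t$,

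$$\mu g=\sum_xK\gamma d_x\sum_{t\ge0}(1-\gamma)^tP^t(x,i)=Kd_i .$$

Using (2), $K=4C\rho$ and $\rho G_{ij}\ge1$, we obtain

$$\mu\ge Kd_ip\,\theta=KG_{ij}\theta\ge4C\theta .$$

The total number $A$ of real trials is a sum of a Poisson$(\mu)$ number of independent copies of $U$. Lemma 6 with $s=-1$ gives $\mathbb Ee^{-\theta U}\le1/2$. Therefore

$$\mathbb P(A<C)\le e^{\theta C}\,\mathbb Ee^{-\theta A}=e^{\theta C}\exp\left(-\mu(1-\mathbb Ee^{-\theta U})\right)\le e^{\theta C-\mu/2}\le e^{-\theta C}.$$

The claim follows from $\theta\ge\phi(\gamma)$. ∎

*Proof of Theorem 1:* The choice of $L$ in (3) gives

$$\epsilon^2/12<\epsilon^LW\rho\le\epsilon/12.\tag{5}$$

Apply Lemma 8 to every pair and every level. Its conclusions all hold except with probability $3L|S|e^{-\Lambda}$, and they imply (a).

For (b), fix a pair with $R_{ij}\le\rho$. Lemma 7 and (5) give $\phi(\epsilon^L)\le\epsilon/12$, while $\phi(\epsilon^0)=1$. Let $\ell\in\{1,\dots,L\}$ be the smallest index with $\phi(\epsilon^\ell)\le\epsilon/12$. This index is not random. By its minimality and Lemma 7,

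$$\phi(\epsilon^\ell)\ge\epsilon\,\phi(\epsilon^{\ell-1})>\epsilon^2/12 .$$

By Lemma 9, level $\ell$ supplies $C$ trials except with probability $e^{-C\epsilon^2/12}\le e^{-\Lambda}$. By Lemma 8(i), the test is then passed, so the pair receives an estimate at level $\ell$ or earlier. Summing over pairs adds $|S|e^{-\Lambda}$ to the failure probability.

For (c), let $Q$ be the number of steps at one level. It is the sum of a Poisson number, with mean $\nu=K\gamma W$, of independent geometric variables with parameter $\gamma$. By (5), $\nu\ge C\epsilon^2/3\ge\Lambda$. Lemma 6 with $s=1/2$ gives $\mathbb Ee^{\gamma Q/2}\le e^\nu$, so

$$\mathbb P(Q\ge4KW)\le e^{\nu-2\nu}\le e^{-\Lambda}.$$

Hence the total number of steps is at most $4KWL=T$, except with probability $Le^{-\Lambda}$. The three failure probabilities sum to at most $5L|S|e^{-\Lambda}=\delta$.

To count operations, keep doubly linked lists at each node $v$ of the idle pairs $(v,j)$ and of the open pairs $(i,v)$. Keep also a list of all open pairs. A visit then costs $O(1)$, plus $O(1)$ for each pair that opens or closes. A pair opens and closes at most $C$ times per level. Initialization and the Poisson draws cost $O(n+|S|+KW)$ per level. This gives the stated time and space.

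If $\pi$ can be sampled, draw one Poisson number with mean $K\gamma W$ instead, and start that many runs from independent samples of $\pi$. This changes only the order of the runs, which played no role above. Counters and lists are then needed only at nodes that occur in $S$. ∎

*Proof of Corollary 2:* Take $S=E$, $\rho=1$ and $W=2m$ in Theorem 1. Then $\Lambda=O(\log(m/\delta))$, both $CL|S|$ and $nL$ are $O(T)$, and every counter fits in $O(\log T)$ bits.

For the distributed version, store the state of $(i,j)$ at $i$. When the pair opens, $i$ asks $j$ to report the token's next arrival. If the trial is cut, $i$ withdraws the request. A trial thus uses $O(1)$ messages over its own edge.

The token counts the edges by an initial depth-first search. At each level it goes from one launching node to the next along a depth-first tour, at a cost of $O(m)$ moves.

During a run, mark the edge by which each node is first entered. These edges form a tree on the visited nodes, with fewer edges than the run has steps. When the run stops, the token traverses this tree, crossing each edge at most twice, and finishes at the launching node. On the way, each node $i$ cuts its open pairs $(i,j)$ and erases its marks. Every open pair is found, since its first node was visited in this run. The total number of moves and messages is $O(T)$. ∎

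*Proof of Corollary 3:* First call the algorithm on $S$ with accuracy $1/2$, failure probability $\delta/2$ and $\rho=1$. Suppose that this call succeeds, giving $\widetilde G_{ij}\in[G_{ij}/2,3G_{ij}/2]$.

For each integer $c\ge0$, let $S_c$ consist of the edges with $2^{c-1}\le\widetilde G_{ij}<2^c$. These sets partition $S$, because $G_{ij}\ge1$. On $S_c$ we have $2^c/3\le G_{ij}<2^{c+1}$.

For each nonempty $S_c$, call the algorithm afresh with accuracy $\epsilon2^{-c-1}$, threshold $\rho=3\cdot2^{-c}$ and failure probability $\delta/(2m)$. There are at most $m$ such calls. A successful call gives additive error at most $\epsilon$ on $S_c$, and takes $O(m2^c\epsilon^{-2}\log(2m)\log(m/\delta))$ steps. A nonempty class has $2^c\le3G^*$, so summing over $c$ proves the claim. ∎

### B. Proofs of the lower bounds

*Proof of Theorem 4:* Put $\eta=2\epsilon$. Take a ring $v_1,\dots,v_M$ with unit weights. To each $v_k$ attach a square, that is, a 4-cycle through $v_k$ and three new nodes. For $\sigma\in\{\pm1\}^M$, give the edges of the $k$th square the alternating weights $1+\sigma_k\eta$ and $1-\sigma_k\eta$. All degrees are $2$ or $4$, whatever $\sigma$ is.

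Each square meets the rest of the graph in one node. By the series and parallel laws, a square edge of weight $1+y$ has effective conductance

$$f(y)=1+y+\left(\frac2{1-y}+\frac1{1+y}\right)^{-1}=\frac{4(1+y)}{3+y}.$$

We have $f(\eta)/f(-\eta)=(1+u)/(1-u)$ with $u=2\eta/(3-\eta^2)>\epsilon$. So estimates with relative error $\epsilon$ determine $\sigma$. Let $\sigma$ be uniformly random. The estimator then recovers $\sigma$ with probability at least $1-\delta$.

(a) A move from a node of the $k$th square can be simulated from one toss of a $\pm1$ coin with mean $\sigma_k\eta$. Indeed, the toss selects one of the two square edges at that node, and the rest of the move does not depend on $\sigma$. We may therefore let the estimator toss these $M$ coins directly, at most $T$ times in all. Generate the tosses of each coin in advance.

Put $t_0=2T/M$. Fewer than $M/2$ coins are tossed more than $t_0$ times. Call a coin *wild* if, for some $t\le t_0$, the sum of its first $t$ tosses exceeds $\eta t_0+3\sqrt{t_0}$ in absolute value. By Kolmogorov's inequality, a coin is wild with probability at most $1/9$. By Markov's inequality, fewer than $M/4$ coins are wild with probability at least $5/9$. Hence, with probability at least $1/2$, at least $M/4$ coins have an observed sum of absolute value at most $\eta t_0+3\sqrt{t_0}$.

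Condition on the observations and on the estimator's own randomness. The signs $\sigma_k$ are then independent. The log-odds of $\sigma_k$ equal its observed sum times $\ln\frac{1+\eta}{1-\eta}$, and this logarithm is at most $3\eta$. For each of the coins just described, either sign therefore has conditional probability at least $e^{-\Delta}/2$, where

$$\Delta=3x^2+9x,\qquad x=\eta\sqrt{t_0}.$$

It follows that

$$\delta\ge\tfrac12\left(1-\exp\left(-Me^{-\Delta}/8\right)\right),$$

and so $Me^{-\Delta}/8\le-\ln(1-2\delta)\le4\delta$. Since $M/\delta\ge1024$,

$$\Delta\ge\ln\frac M{32\delta}\ge\frac12\ln\frac M\delta>3 .$$

Also $9x\le\frac{27}2x^2+\frac32$, so $\Delta\le\frac{33}2x^2+\frac\Delta2$. Thus $x^2\ge\frac1{66}\ln(M/\delta)$. Substituting $x^2=8\epsilon^2T/M$ proves (a).

(b) The net displacement of the walk around the ring is a martingale with increments in $\{-1,0,1\}$. To visit every square, it must reach absolute value at least $(M-1)/2$. By the maximal inequality, this happens within $T$ steps with probability at most $4T/(M-1)^2$. If $T\le(M-1)^2/16$, some square is thus unvisited with probability at least $3/4$. Given the observations, its sign is uniform. The estimator then fails with probability at least $3/8>\delta$, a contradiction. ∎

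*Proof of Proposition 5:* Take a clique on $k$ nodes, one of which is $u_0$. Add a path $u_0,u_1,\dots,u_k$ and a triangle on $u_k$ and two new nodes $i,j$. Then $m=\Theta(k^2)$, $D_{ij}=2$ and $G_{ij}=3/2$. The nodes outside the clique have total stationary mass $O(1/k)$.

We first bound the mixing time. Apply (2) to the subgraph formed by the path and the triangle. From any of its nodes, $u_0$ is reached in expected time $O(k^2)$. From $u_0$, the walk moves to another clique node with probability $(k-1)/k$. So the hitting time $\zeta$ of the clique nodes other than $u_0$ has mean $O(k^2)$ from every start.

One step after $\zeta$, the walk is uniform on $k-1$ clique nodes, and this distribution is within $O(1/k)$ of $\pi$. Distance to $\pi$ does not increase with time. Hence the distance at time $t$ is at most $\mathbb P(\zeta\ge t)+O(1/k)$, which gives $t_{mix}=O(k^2)$ for large $k$.

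**VisitBeforeReturn** starts its walk from $\pi$. To visit the triangle, the walk must either start outside the clique, or leave $u_0$ at some time and reach $u_k$ before returning to $u_0$. Since $G_{u_0u_k}=1/k$, identity (2) bounds the probability of a visit within $T$ steps by

$$O(1/k)+T\pi_{u_0}p_{u_0u_k}=O(1/k)+\frac T{2mk}.$$

For $T\le mk/2$ and large $k$, this is less than $1/2$. If neither $i$ nor $j$ is visited, that algorithm outputs its default value $1$, with error $1/2$. It therefore needs more than $mk/2=\Omega(m^{3/2})$ steps. ∎
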